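# Secure Rate-Distortion-Perception: Exact Key Rates with Unlimited Bandwidth Against a Less Noisy, Full-Rank Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure rate-distortion-perception (RDP) coding, a reconstruction must be close to the source, be distributed like the source, and stay hidden from an eavesdropper. Over a broadcast channel (BC) with zero secrecy capacity, the inner bound of Åhlgren and Günlü needs a key rate of order at least $\delta^2$ to lower the distortion by $\delta$ from its trivial value. We determine how far this can be improved for discrete memoryless BCs of positive capacity whose eavesdropper is less noisy and has a transition matrix of full column rank. With unlimited bandwidth, the exact key rate is found for the Gaussian source. For finite sources in the same regime, the key rate is either zero for small $\delta$ or equal to $\delta^{\theta+o(1)}$. A single-letter criterion decides between the two cases and gives $\theta$, whose possible values are exactly $[2,4]$. With finite bandwidth, the same criterion separates key rates of order at least $\delta^4$ from key rates below every power of $\delta$. Finally, over almost every BC on a common alphabet of at least three letters, the trivial distortion of a finite source can be beaten at any positive bandwidth with no key, perfect realism, and perfect secrecy.

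## I. Introduction

Learned image codecs are judged both by how natural their outputs look and by how close those outputs are to the inputs. RDP theory models the first requirement as a constraint on the distribution of the reconstruction [2], [3]. When the generated image is the asset to be protected, one also asks that an eavesdropper learn nothing about the reconstruction. For noiseless links, secrecy of this kind was studied in [4], [5].

Åhlgren and Günlü [1] combined the two requirements. They found the exact region for a noiseless link and an inner bound for BCs. They also proved that separate source and channel coding is optimal when the secret common randomness, or key, is unlimited. The first version of [1] claimed tightness for more-capable BCs, but the revised version does not. The inner bound depends only on the two marginal channels, and it saves no key when the secrecy capacity is zero. The same holds for the bounds in [6], where the source is the protected object.

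We study the opposite regime, in which channel uses are plentiful, key is scarce, and the secrecy capacity is zero. The reconstruction is computed from a noisy observation, so it can be hidden by noise that the encoder never sees. Maurer [7] used such noise to generate a key, with a public link from the receiver to the sender. Here there is no such link and no key can be generated. Nevertheless, the noise can replace part or all of the key, to an extent set by the joint law of the two channel outputs.

### A. Main Contributions

The first three results concern BCs with positive legitimate capacity and a less noisy eavesdropper of full column rank.

- We find the exact key rate for the Gaussian source with unlimited bandwidth, and the channels for which separation attains it (Theorem 1 and Corollary 1).
- For finite sources with unlimited bandwidth, we give a single-letter formula for the exponent of the key rate near the trivial distortion (Theorem 2). It lies in $[2,4]$ unless the key rate vanishes there.
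- For finite sources at every finite bandwidth, we prove a dichotomy between polynomial and superpolynomially small key rates (Theorem 3).
- For nondegenerate BCs with equal output alphabet sizes, we characterize when the trivial distortion of a finite source can be beaten with perfect secrecy and no key (Theorem 4). This is possible for almost every BC on a common alphabet of size at least three (Corollary 2).

The formula in Theorem 1 optimizes over functions of blocks of channel outputs, so it is not single-letter in general. Section V evaluates it for examples.

### B. Paper Outline

Section II gives the model. Sections III and IV treat unlimited and finite bandwidth. Section V contains examples and Section VI concludes. Three lemmas are proved in the appendices.

### C. Notation

Logarithms are natural. We write $(A,B,Z)$ for the channel input, the decoder's observation, and the eavesdropper's observation, called $(\widetilde X,\widetilde Y,\widetilde Z)$ in [1]. The symbols $\|\cdot\|$, $\preceq$, and $\Rightarrow$ denote the $L^2$ norm, the positive semidefinite (PSD) order, and convergence in distribution. Positive constants $c,c'$ may change from line to line.

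## II. System Model and Definitions

The encoder observes $X^n\sim Q_X^n$ and an independent uniform key $C\in\mathcal C$. It sends $A^m$ over a discrete memoryless BC $W(b,z|a)$. The decoder produces $Y^n$ from $(B^m,C)$, and the eavesdropper observes $Z^m$. Both legitimate terminals may use private randomness.

The *Gaussian source* has $Q_X=\mathcal N(0,1)$ and $d(x,y)=(x-y)^2$. A *finite source* has full support on a finite alphabet and a finite distortion measure that is not of the form $d_1(x)+d_2(y)$. For measures of that form, all realistic outputs have the same distortion. The *trivial distortion* $D_0$ is $\mathbb E[d(X,Y)]$ for independent $X,Y\sim Q_X$.

**Definition 1.** A tuple $(\kappa,R_0,D)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $m\le n(\kappa+\epsilon)$, $\log|\mathcal C|\le n(R_0+\epsilon)$, and

$$
\begin{aligned}
\|P_{Y^n}-Q_X^n\|_{\rm TV}&\le\epsilon&&\text{(realism)}\\
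\tfrac1n\textstyle\sum_i\mathbb E[d(X_i,Y_i)]&\le D+\epsilon&&\text{(distortion)}\\
I(Y^n;Z^m)&\le\epsilon&&\text{(strong secrecy).}
\end{aligned}
$$

Let $R_0^\kappa(D)$ be the least $R_0$ such that $(\kappa,R_0,D)$ is in the closure of the achievable set. Let $R_0^\infty(D)$ be the least $R_0$ such that $(R_0,D)$ is a limit of pairs achievable with some finite $\kappa$. ◊

**Definition 2.** A BC belongs to the class $\mathcal W$ if:

- **(A1)** $I(V;Z)\ge I(V;B)$ for every Markov chain $V-A-(B,Z)$;
- **(A2)** the matrix $P_{Z|A}$ has rank $|\mathcal Z|$;
- **(A3)** the channel $P_{B|A}$ has positive capacity. ◊

Condition (A1) is equivalent to zero secrecy capacity [8]. The inner bound [1, Theorem 2] requires $R_0\ge I(U_1;Y)+I(U_2;Z)-I(U_2;B)$, where $X-U_1-Y$ and $U_2-A-(B,Z)$. Under (A1), it therefore requires

$$R_0\ge R(D):=\min\{I(X;Y):\ X,Y\sim Q_X,\ \mathbb E[d(X,Y)]\le D\}.\tag{1}$$

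For a finite source, Pinsker's inequality gives $R(D_0-\delta)\ge c\delta^2$. For the Gaussian source, $R(D)=-\frac12\log(1-\rho^2)$ with $\rho=1-D/2$.

We next associate with each statistic of the decoder a statistic of the eavesdropper. The proof starts from the known $\chi^2$ form of the less noisy order [9].

**Lemma 1.** *For a BC in $\mathcal W$, there is a unique linear map $T:\mathbb R^{\mathcal B}\to\mathbb R^{\mathcal Z}$ such that*

$$\mathbb E[Tf(Z)\mid A=a]=\mathbb E[f(B)\mid A=a]\quad\text{for all }a,f.\tag{2}$$

*Moreover, $T1=1$ and $\mathbb E[(Tf)^2\mid A=a]\le\mathbb E[f^2\mid A=a]$.*

*Proof:* Discard output letters that never occur. Let $p$ be an input law with full support. For a signed measure $u$ on $\mathcal A$, denote its output measures by $u_B,u_Z$.

Suppose $u$ has total mass zero. Apply (A1) to a uniform binary $V$ with $P_{A|V}=p\pm\epsilon u$. The terms of order $\epsilon^2$ give

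$$\sum_b\frac{u_B(b)^2}{p_B(b)}\le\sum_z\frac{u_Z(z)^2}{p_Z(z)}.\tag{3}$$

Adding $tp$ to $u$ adds $t^2$ to both sides, so (3) holds for all $u$. Thus $u_Z=0$ implies $u_B=0$, and $T$ exists. Condition (A2) gives uniqueness and hence $T1=1$.

Put $\phi=Tf$ and use (A2) to choose $u$ with $u_Z=\phi\,p_Z$. By (2), Cauchy–Schwarz, and (3),

$$\mathbb E_p[\phi^2]=\sum_bu_B(b)f(b)\le\big(\mathbb E_p[f^2]\,\mathbb E_p[\phi^2]\big)^{1/2}.$$

Let $p$ tend to the point mass at $a$. ∎

By Lemma 1, the formulas

$$\langle f,K_af'\rangle=\mathbb E[f\cdot Tf'\mid A=a],\qquad \langle f,S_af'\rangle=\mathbb E[Tf\cdot Tf'\mid A=a]$$

define operators $K_a,S_a$ on $L^2(P_{B|A=a})$. Both have norm at most one, fix constants, and preserve the functions of mean zero. The operator $S_a$ is PSD and depends only on the marginal channels. The operator $K_a$ describes the dependence between the two noises and need not be symmetric. For a block input $a^k$, the corresponding objects are $T^{\otimes k}$ and the tensor products $K_{a^k},S_{a^k}$.

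**Definition 3.** Let $\Gamma$ be the closure of the set of pairs

$$(\xi,\eta)=\big(\langle f,K_{a^k}f\rangle,\ \langle f,S_{a^k}f\rangle\big),$$

over all $k$, all $a^k$, and all $f(B^k)$ with mean zero and second moment at most one given $a^k$. For $0<\rho<1$, put

$$\lambda_\rho(\xi,\eta)=\frac{\rho^2+(1-\rho^2)\xi}{\sqrt{\rho^2+(1-\rho^2)\eta}},\qquad \ell(\rho)=\max\Big\{0,\ \min_\Gamma\lambda_\rho\Big\}.\quad ◊$$

The set $\Gamma$ is compact and contains the origin. Hence $\ell$ is continuous and $\ell(\rho)\le\rho$. The set is also convex, since functions on disjoint blocks can be combined as $\sqrt t f_1+\sqrt{1-t}f_2$.

## III. Secure RDP with Unlimited Bandwidth

We first give the exact key rate for the Gaussian source.

**Theorem 1.** *Consider a BC in $\mathcal W$ and the Gaussian source. For $0<D<2$ and $\rho=1-D/2$,*

$$R_0^\infty(D)=\frac12\log\frac1{1-\ell(\rho)^2}.$$

Compared with (1), the correlation $\rho$ is replaced by $\ell(\rho)$. This is the smallest correlation that the eavesdropper's best estimate of the output can be forced to have.

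Achievability uses two lemmas, proved in Appendices A and B. The first converts leakage into key rate, in the spirit of entropically secure encryption [10].

**Lemma 2.** *Suppose a keyless code for one source symbol uses the channel $m$ times, produces a finite-valued $V$ at the decoder, and generates $Y\sim Q_X$ from $V$. Then $(m,\ I(V;Z^m),\ \mathbb E[d(X,Y)])$ is achievable.*

The second lemma is the main construction. A central limit theorem alone would control finitely many statistics of $Z^m$, whereas secrecy concerns all of $Z^m$.

**Lemma 3.** *Consider a BC in $\mathcal W$, or a block of $k$ uses of it regarded as one letter. Let $p$ be an input law with full support, let $\mathbb E_p[f(B)]=0$, and put $\phi=Tf$. Suppose $\xi=\mathbb E_p[f\phi]$ differs from $\eta=\mathbb E_p[\phi^2]$. Fix $s>0$ and set*

$$r=\frac{s+\xi}{s+\eta},\qquad F_m=\frac1{\sqrt m}\sum_{i=1}^mf(B_i),\qquad\Phi_m=\frac1{\sqrt m}\sum_{i=1}^m\phi(Z_i).$$

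*There are real random variables $G_m$ with densities, and inputs $A^m$ that are i.i.d. given $G_m$, such that:*

1. *$(G_m,F_m,\Phi_m)\Rightarrow(G,\ G+\Xi_1,\ G+\Xi_2)$, with bounded second moments. Here $G\sim\mathcal N(0,s)$, and $(\Xi_1,\Xi_2)$ is an independent centered Gaussian pair with the covariance of $(f,\phi)$ under $p$.*
2. *$\mathbb E\big|\mathbb E[F_m-r\Phi_m\mid Z^m]\big|\le e^{-cm}$ for large $m$.*
3. *For every real $w$, $\mathbb E[e^{\mathrm iw(F_m-r\Phi_m)}\mid Z^m]$ converges in $L^1$ to a constant.*

*Proof of Theorem 1:* Fix a partition of $\mathbb R$ into finitely many intervals. Let $[y]$ be the cell containing $y$, and let $v(y)$ be the Gaussian centroid of that cell.

*Achievability.* We construct a sequence of keyless one-symbol codes with outputs $\bar Y\sim\mathcal N(0,1)$. Along the sequence, $(X,\bar Y)$ will converge in distribution to a Gaussian pair with correlation $\rho$, and

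$$\limsup I([\bar Y];Z^m)\le\frac12\log\frac1{1-\ell(\rho)^2}.\tag{4}$$

This suffices. Apply Lemma 2 with $V=[\bar Y]$ and with $Y$ redrawn from the Gaussian law on that cell. The distortion is $2-2\mathbb E[Xv(\bar Y)]$, whose limit approaches $D$ as the partition is refined.

Suppose first that $\ell(\rho)=\rho$. By (A3), a fine quantization of $X$ can be sent reliably. The decoder can then form $X'\sim\mathcal N(0,1)$ with $\|X-X'\|$ arbitrarily small. It outputs $\rho X'$ plus independent Gaussian noise of variance $1-\rho^2$. The leakage is at most $I(\bar Y;X')$, which gives (4).

Now suppose $\ell(\rho)<\rho$. Some point of $\Gamma$ has $\lambda_\rho=\ell(\rho)$, since a point with $\lambda_\rho<0$ can be moved toward the origin. Its two coordinates differ, because $\lambda_\rho(\eta,\eta)\ge\rho$.

Approximate this point by one realized by $(k,a^k,f)$. Replace the point mass at $a^k$ by a nearby law $p$ with full support. Recenter $f$ and shrink it slightly, so that $\mathbb E_p[f]=0$ and $\mathbb E_p[f^2]<1$. The resulting pair $(\xi,\eta)$ is arbitrarily close to the chosen point.

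Apply Lemma 3 with $s=\rho^2/(1-\rho^2)$. The encoder generates $G_m$ as an increasing function of $X$. The decoder adds to $F_m$ an independent centered Gaussian $\Xi_0$ of variance $1-\mathbb E_p[f^2]$. It then maps the sum increasingly to $\bar Y\sim\mathcal N(0,1)$. By part 1, $(X,\bar Y,\Phi_m)$ converges to a Gaussian triple $(X,Y_*,\Phi)$ with

$$\operatorname{corr}(X,Y_*)=\sqrt{\frac s{s+1}}=\rho,\qquad \operatorname{corr}(Y_*,\Phi)=\frac{s+\xi}{\sqrt{(s+1)(s+\eta)}}=\lambda_\rho(\xi,\eta).$$

The characteristic function of $\Xi_0$ is integrable. Part 3 and Fourier inversion therefore show that the conditional density of $F_m-r\Phi_m+\Xi_0$ given $Z^m$ converges to a fixed Gaussian density. The convergence is uniform, in probability, and hence also holds in total variation.

Thus $P_{[\bar Y]|Z^m}$ is asymptotically a continuous function of $\Phi_m$, and

$$I([\bar Y];Z^m)\to I([Y_*];\Phi)\le-\tfrac12\log\big(1-\lambda_\rho(\xi,\eta)^2\big).$$

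A diagonal sequence gives (4).

*Converse.* The steps through (6) also apply to finite sources, with $[y]=y$. Take a code as in Definition 1, and let $o(1)$ denote terms that vanish with $\epsilon$ for a fixed partition.

By maximal coupling, the decoder can replace $Y^n$ by $\bar Y^n\sim Q_X^n$, changing it with probability at most $\epsilon$. By Cauchy–Schwarz, this adds $O(\sqrt\epsilon)$ to the distortion. Fano's inequality gives

$$I([\bar Y]^n;C,Z^m)\le I(Y^n;Z^m)+H(C)+H([\bar Y]^n\mid[Y]^n)\le n(R_0+o(1)).$$

Let $\tau$ be an independent uniform index, and put $J=(C,\tau)$, $X=X_\tau$, and $Y=\bar Y_\tau$. Since $\bar Y^n$ is i.i.d.,

$$I([Y];J,Z^m)\le R_0+o(1).\tag{5}$$

We claim that, whenever $\|u(X)\|\le1$, $\|v(Y)\|\le1$, $v$ is bounded, and $0<\rho'<1$,

$$\mathbb E[u(X)v(Y)]\ge\rho'\quad\text{implies}\quad\big\|\mathbb E[v(Y)\mid J,Z^m]\big\|\ge\ell(\rho').\tag{6}$$

Define

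$$f=\mathbb E[v(Y)\mid J,B^m],\qquad g=\mathbb E[f\mid J,A^m],\qquad h=\mathbb E[f\mid J,Z^m].$$

The Markov structure of the code gives $h=\mathbb E[v(Y)\mid J,Z^m]$ and $\mathbb E[uv]=\mathbb E[ug]\le\|g\|$. Scale $f$ down until $\|g\|=\rho'$. This preserves $\|f\|\le1$ and does not increase $\|h\|$.

Let $\phi=T^{\otimes m}f(J,\cdot)$. Given $(J,A^m)$, both $f$ and $\phi$ have mean $g$. The conditional expectation of the pair $\big((f-g)(\phi-g),\ (\phi-g)^2\big)$ lies in $\operatorname{Var}(f\mid J,A^m)\,\Gamma$. These variances average to at most $1-\rho'^2$. Since $\Gamma$ is convex and contains the origin, some $(\xi,\eta)\in\Gamma$ satisfies

$$\mathbb E[f\phi]=\rho'^2+(1-\rho'^2)\xi,\qquad\mathbb E[\phi^2]=\rho'^2+(1-\rho'^2)\eta.$$

Now $\mathbb E[f\phi]=\mathbb E[h\phi]\le\|h\|\,\|\phi\|$ proves (6).

For the Gaussian source, take $u(x)=x$ and the centroid function $v$. The hypothesis of (6) holds with $\rho'=\rho-\|Y-v(Y)\|-o(1)$. Redraw $Y$ within its cell to obtain $Y'\sim\mathcal N(0,1)$. Then $\mathbb E[Y'\mid J,Z^m]=\mathbb E[v(Y)\mid J,Z^m]$, so $Y'$ can be estimated from $(J,Z^m)$ with mean squared error at most $1-\ell(\rho')^2$. The Gaussian rate-distortion bound and (5) give

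$$-\tfrac12\log\big(1-\ell(\rho')^2\big)\le I(Y';J,Z^m)\le R_0+o(1).$$

Let $\epsilon\to0$ and then refine the partition. Continuity of $\ell$ completes the proof, including the passage to the closure. ∎

We next turn to finite sources, for which the exponent has a single-letter form. Call a BC in $\mathcal W$ *positive* if every $K_a$ is symmetric and PSD. For a positive BC, with $K_a^0=\mathrm{Id}$, define

$$\alpha=\max\{s\in[0,1]:\ S_a\preceq K_a^{\,s}\text{ for all }a\}.$$

**Theorem 2.** *Consider a BC in $\mathcal W$ and a finite source.*

*(a) If the BC is positive, then $R_0^\infty(D_0-\delta)\ge c\,\delta^{4-2\alpha}$ for small $\delta>0$, and*

$$\lim_{\delta\downarrow0}\frac{\log R_0^\infty(D_0-\delta)}{\log\delta}=4-2\alpha.$$

*(b) Otherwise, $R_0^\infty(D_0-\delta)=0$ for all small $\delta>0$.*

Thus the exponent $2$ in (1) can be raised as far as $4$, and any further gain removes the key altogether. We first determine the behavior of $\ell$ near zero.

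**Lemma 4.** *For a positive BC, $\rho^{2-\alpha}\le\ell(\rho)$ for all $\rho$, and $\ell(\rho)\le\rho^{2-\alpha-o(1)}$ as $\rho\downarrow0$. For any other BC in $\mathcal W$, $\Gamma$ contains a point with $\xi<0$, so $\ell(\rho)=0$ for small $\rho$.*

*Proof:* Suppose the BC is positive. Tensor products preserve the order on PSD operators, so $S_{a^k}\preceq K_{a^k}^\alpha$. Jensen's inequality gives $\eta\le\xi^\alpha$ on $\Gamma$, where $\xi\ge0$ and $0^0=1$. By concavity,

$$\rho^2+(1-\rho^2)\eta\le\big(\rho^2+(1-\rho^2)\xi\big)^\alpha.$$

Hence $\lambda_\rho\ge(\rho^2+(1-\rho^2)\xi)^{1-\alpha/2}\ge\rho^{2-\alpha}$.

If $\alpha=1$, the upper bound follows from $\ell(\rho)\le\rho$. Otherwise fix $s\in(\alpha,1)$, and choose $a,f$ with $\langle f,S_af\rangle>\langle f,K_a^sf\rangle$. We use the pinching argument of [11]. Split $f^{\otimes k}=\sum_\nu f_\nu$ over the eigenspaces of $K_a^{\otimes k}$, indexed by their eigenvalues $\nu$. There are at most $(k+1)^{|\mathcal B|}$ terms, so Cauchy–Schwarz gives

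$$\langle f,S_af\rangle^k\le(k+1)^{|\mathcal B|}\sum_\nu\langle f_\nu,S_a^{\otimes k}f_\nu\rangle.$$

Also, $\sum_\nu\nu^s\|f_\nu\|^2=\langle f,K_a^sf\rangle^k$. For large $k$, some normalized $f_\nu$ therefore has $\xi=\nu$ and $\eta>\xi^s$. This forces $\xi<1$, so $f_\nu$ has mean zero. Its tensor powers give $(\xi^j,\eta^j)\in\Gamma$ for every $j\ge1$.

If $\xi=0$, then $\ell(\rho)=O(\rho^2)$. Otherwise take the least $j$ with $\xi^j\le\rho^2$. Then $\eta^j\ge(\xi\rho^2)^s$, and

$$\ell(\rho)\le2\rho^2\eta^{-j/2}=O(\rho^{2-s}).$$

Let $s\downarrow\alpha$.

If the BC is not positive, there are $a$ and a complex $f$ of mean zero with $z=\langle\bar f,K_af\rangle\notin[0,\infty)$. Choose $k$ with $\operatorname{Re}z^k<0$. The values of the quadratic form of $K_a^{\otimes k}$ at the real and imaginary parts of $f^{\otimes k}$ sum to $\operatorname{Re}z^k$. One of them is negative. ∎

*Proof of Theorem 2:* A singular value decomposition gives

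$$d(x,y)=D_0+d_1(x)+d_2(y)-\sum_j\sigma_ju_j(x)v_j(y).\tag{7}$$

Here all functions on the right have mean zero, each of $(u_j)$ and $(v_j)$ is orthonormal under $Q_X$, and $\sigma_j>0$. The sum is nonempty.

*Achievability.* A *sign code* is a keyless code with a uniform input $U\in\{\pm1\}$ and a uniform output $V\in\{\pm1\}$. It yields a one-symbol code for the source as follows. Fix $\beta>0$ with $|\beta u_1|,|\beta v_1|\le1$. Draw $U$ with $\mathbb E[U\mid X]=\beta u_1(X)$, and draw $Y$ from $Q_X(y)(1+\beta Vv_1(y))$. Then $Y\sim Q_X$ and

$$\mathbb E[d(X,Y)]=D_0-\sigma_1\beta^2\,\mathbb E[UV].\tag{8}$$

Multiply $U$ by an independent half-normal variable, feed the result to the codes in (4), and set $V=\operatorname{sign}\bar Y$. In the limit, $\mathbb E[UV]=\frac2\pi\arcsin\rho\ge2\rho/\pi$. Lemma 2 gives

$$R_0^\infty(D_0-c\rho)\le-\tfrac12\log(1-\ell(\rho)^2).$$

*Converse.* By (7), distortion at most $D_0-\delta/2$ forces $\mathbb E[u_j(X)v_j(Y)]\ge c'\delta$ for some $j$. Pinsker's inequality gives

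$$\big\|\mathbb E[v_j(Y)\mid J,Z^m]\big\|^2\le2\max|v_j|^2\,I(Y;J,Z^m).$$

Together with (5) and (6), this yields $R_0^\infty(D_0-\delta)\ge c\,\ell(c'\delta)^2$. Lemma 4 now proves both parts. ∎

The next result contrasts with the separation theorem for unlimited key in [1, Theorem 5].

**Corollary 1.** *Consider a BC in $\mathcal W$ and the Gaussian source. If every $K_a$ is symmetric and $S_a\preceq K_a$, then $R_0^\infty(D)=R(D)$ for all $D\in(0,2)$. Otherwise $R_0^\infty(D)<R(D)$ for all $D\in(0,2)$.*

*Proof:* In the first case $\alpha=1$, so $\ell(\rho)=\rho$. In the second, Lemma 4 gives $\ell(\rho)<\rho$ for small $\rho$. Since $2\xi\ge\eta$ implies $\lambda_\rho\ge\rho$, some point of $\Gamma$ has $2\xi<\eta$. For every $\rho$, the derivative of $\lambda_\rho$ from the origin toward this point is $(1-\rho^2)(\xi-\eta/2)/\rho<0$. ∎

## IV. Secure RDP with Finite Bandwidth

The same criterion governs every fixed bandwidth, including the value $\kappa=1$ used in [1, Theorem 2].

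**Theorem 3.** *Consider a BC in $\mathcal W$, a finite source, and $\kappa>0$. For small $\delta>0$, a positive BC has $R_0^\kappa(D_0-\delta)\ge c\,\delta^{4-2\alpha}\ge c\,\delta^4$. Every other BC in $\mathcal W$ has*

$$R_0^\kappa(D_0-\delta)\le\exp(-c\,\delta^{-2/3}).$$

*Proof:* The first bound follows from $R_0^\kappa\ge R_0^\infty$.

For the second, Lemma 4 and the approximation used for Theorem 1 give $(k,p,f)$ with $\xi<0$. Apply Lemma 3 with $s=-\xi$, so that $r=0$. Form a sign code in which $U$ selects the side of its median on which $G_m$ lies, and

$$\mathbb E[V\mid B^m]=\frac{F_m-\mathbb E[F_m]}{2\sqrt m\,\max|f|}.$$

Part 1 gives $\mathbb E[UF_m]\to\mathbb E|G|>0$, so $\mathbb E[UV]\ge c/\sqrt m$. Part 2 gives $I(V;Z^m)\le\mathbb E\big[\mathbb E[V\mid Z^m]^2\big]\le e^{-cm}$ for large $m$.

Apply (8) and Lemma 2 to a fraction $\kappa/(km)$ of the source symbols, and draw the remaining outputs independently from $Q_X$. The distortion is at most $D_0-c'm^{-3/2}$ and the key rate is at most $e^{-cm}$. Take the largest $m$ with $c'm^{-3/2}\ge\delta$. ∎

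We next ask when no key at all is needed. A *perfect keyless code* has no key, has $Y^n\sim Q_X^n$ exactly, and has $Y^n$ exactly independent of $Z^m$.

Assume $|\mathcal B|=|\mathcal Z|=q$. Let $W_a$ be the matrix with entries $W_a(z,b)=W(b,z|a)$, and put $\bar W=\sum_aW_a$. Call the BC *nondegenerate* if:

- $P_{B|A}$ has rank $q$;
- $\bar W$ and all $W_a$ are invertible;
- the span $\mathcal V$ of the matrices $M_a=\bar W^{-1}W_a$ contains a matrix with $q$ distinct eigenvalues.

**Theorem 4.** *For a nondegenerate BC and a finite source, exactly one of the following holds.*

*(a) In some real basis, all $M_a$ are block upper triangular, with a common partition and symmetric positive definite diagonal blocks. Every perfect keyless code then has distortion $D_0$.*

*(b) For every $\kappa>0$, perfect keyless codes achieve some $D<D_0$ with bandwidth $\kappa$.*

For a fixed joint law, perfect privacy is known to be a kernel condition [12]. Here the encoder may choose any input law at any block length. The next lemma, proved in Appendix C, reduces this search to one letter. Write $\mathcal V^{\otimes k}$ for the span of the $k$-fold Kronecker products of members of $\mathcal V$.

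**Lemma 5.** *Let a linear space $\mathcal V$ of real $q\times q$ matrices contain $\mathrm{Id}$ and a matrix with $q$ distinct eigenvalues. Suppose all matrices in every $\mathcal V^{\otimes k}$ have real spectrum. Then, in some real basis, $\mathcal V$ is simultaneously block upper triangular with symmetric diagonal blocks.*

*Proof of Theorem 4:* For an input law $P$, put $M_P=\sum_{a^m}P(a^m)M_{a_1}\otimes\cdots\otimes M_{a_m}$. Then

$$\mathbb E\big[f(B^m)\mathbb 1\{Z^m=z^m\}\big]=(\bar W^{\otimes m}M_Pf)(z^m).\tag{9}$$

Under the matrix condition in (a), $M_P$ is block triangular with positive definite diagonal blocks, so it is invertible. For a perfect keyless code, (9) then forces $\mathbb E[v_j(Y_i)\mid B^m]=0$ for all $i,j$. By (7), the distortion is $D_0$.

Suppose instead that $M_Pf=0$ for some $P$ with full support and some real $f\ne0$, scaled so that $|f|\le1$. Then $g=\mathbb E[f\mid A^m]$ has mean zero. It is nonzero because $P_{B|A}$ has rank $q$. Form a sign code with input law $P(a^m)(1+Ug(a^m))$ and with $\mathbb E[V\mid B^m]=f$. By (9), $V$ is uniform and independent of $Z^m$, while $\mathbb E[UV]=\mathbb E_P[g^2]>0$. Using (8) independently on a fraction $\min\{1,\kappa/m\}$ of the symbols gives (b).

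It remains to prove the matrix condition when $M_P$ is invertible for every $m$ and every $P$ with full support. Suppose $N\in\mathcal V^{\otimes m}$ has a nonreal eigenvalue. Since $\sum_aM_a=\mathrm{Id}$, the matrix $M=\mathrm{Id}+\epsilon N$ is a strictly positive combination of all the Kronecker products for small $\epsilon>0$. It has an eigenvector $e$ with a nonreal eigenvalue $\nu$.

The origin is a convex combination $\sum_{j=0}^kc_j\nu^j$ for some $k$, because successive powers go around it in angular steps smaller than $\pi$. Therefore

$$\sum_{j=0}^kc_j\,M^{\otimes j}\otimes\mathrm{Id}^{\otimes(k-j)}$$

is a strictly positive combination that annihilates $e^{\otimes k}$. This is a contradiction, so Lemma 5 applies.

If $M_a$ had an eigenvalue $-t<0$, then $M_a+t\,\mathrm{Id}$ would be a singular strictly positive combination. Nondegeneracy excludes the eigenvalue zero. Hence the diagonal blocks are positive definite. ∎

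**Corollary 2.** *If $|\mathcal A|\ge|\mathcal B|=|\mathcal Z|\ge3$, then for Lebesgue-almost every BC, case (b) of Theorem 4 holds for every finite source.*

*Proof:* Nondegeneracy fails only on a proper algebraic subset. In case (a), $M_1M_2-M_2M_1$ has antisymmetric diagonal blocks, so its cube has trace zero. This trace is a rational function on the affine hull of the set of BCs. It suffices to show that it is not identically zero.

Let $E_{ij}$ be the matrix units. Take $\bar W=(|\mathcal A|/q)\,\mathrm{Id}$ and

$$M_1=E_{12}+2E_{23}+t_1\mathrm{Id},\qquad M_2=E_{21}+E_{32}+t_2\mathrm{Id}.$$

Choose $t_1,t_2$ so that $W_1,W_2$ have total mass one, and divide $\mathrm{Id}-M_1-M_2$ equally among the other inputs. The commutator is $\operatorname{diag}(1,1,-2,0,\dots,0)$, whose cube has trace $-6$. ∎

For a common alphabet, $\mathcal W$ has nonempty interior. Indeed, it contains every BC with invertible marginals for which $P_{Z|A}^{-1}P_{B|A}$ has positive entries. With at least three letters, almost every BC in $\mathcal W$ thus needs no key at some distortions for which (1) demands a positive key rate.

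## V. Examples

Split the function space of each coordinate into constants and functions of mean zero. This shows that $\Gamma$ is the closed convex hull of the origin and the pairs obtained from unit functions having mean zero in every coordinate separately.

### A. Independent Noises

Suppose a BC in $\mathcal W$ has $B$ and $Z$ independent given $A$. Let $t^2$ be the largest eigenvalue of any $S_a$ on functions of mean zero. Each $K_a$ vanishes on these functions, so $\Gamma=\{0\}\times[0,t^2]$ and

$$\ell(\rho)^2=\frac{\rho^4}{\rho^2+(1-\rho^2)t^2}.$$

The exponent is $4$ whenever $t>0$. For two identical noisy channels, the Gaussian key rate is $-\frac12\log(1-\rho^4)$, compared with $-\frac12\log(1-\rho^2)$ in (1).

### B. Binary Symmetric Channels with Correlated Noise

Let $B=AN_1$ and $Z=AN_2$ on $\{\pm1\}$, with $(N_1,N_2)$ independent of $A$. Suppose the noises have means $0<\beta_1<\beta_2<1$ and correlation coefficient $\gamma$. Put

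$$t=\frac{\beta_1\sqrt{1-\beta_2^2}}{\beta_2\sqrt{1-\beta_1^2}}<1.$$

On functions of mean zero, $K_a=\gamma t$ and $S_a=t^2$. Thus $\Gamma$ is the closed convex hull of the origin and the points $((\gamma t)^k,t^{2k})$, $k\ge1$. Theorem 2 gives the following.

| Noise correlation | $R_0^\infty(D_0-\delta)$ |
|---|---|
| $\gamma\ge t$ | $\delta^{2+o(1)}$ |
| $0<\gamma<t$ | $\delta^{\theta+o(1)}$, with $\theta=4\log\gamma/\log(\gamma t)$ |
| $\gamma=0$ | $\delta^{4+o(1)}$ |
| $\gamma<0$ | $0$ for small $\delta$ |

The physically degraded BC has $\gamma=t$. Mixing it with the independent-noise BC realizes every exponent in $[2,4]$ without changing either marginal channel.

For example, take crossover probabilities $0.2$ for the decoder and $0.1$ for the eavesdropper, so that $t=9/16$. With independent noises, the Gaussian key rate $R_0^\infty(1.8)$ is about $32$ times smaller than (1). If the two channels never flip together, then $\gamma=-1/6$, and $R_0^\infty(D)=0$ exactly when $D\ge2-2\sqrt{3/35}\approx1.41$.

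## VI. Conclusion

For a less noisy eavesdropper of full column rank and unlimited bandwidth, we found the exact Gaussian key rate and the exact key exponent for finite sources. Both depend on the joint law of the channel noises, which the existing inner bound does not use. At finite bandwidth, we obtained a dichotomy for the key rate and, for nondegenerate BCs, a criterion for perfect keyless coding.

We did not determine the exponent for positive BCs at finite bandwidth, or extend Theorems 1–3 beyond the rank condition. It also remains open whether every nonpositive BC in $\mathcal W$ has $R_0^\kappa(D)=0$ for some finite $\kappa$ and $D<D_0$.

## Appendix A: Proof of Lemma 2

Fix $\epsilon>0$. The key selects a permutation $\pi_C$ from a list of $N=\lceil e^{n(I(V;Z^m)+5\epsilon)}\rceil$ permutations. The encoder applies the one-symbol code to each entry of $\pi_C^{-1}X^n$. The resulting $V^n$ and the eavesdropper's observation $\mathbf Z$ form an i.i.d. sequence of pairs, independent of $C$.

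The decoder draws the type $t$ of an independent sample from $P_V^n$. By a fixed rule, it changes as few entries of $V^n$ as possible to obtain $V'^n$ of type $t$. It sets $\hat V^n=\pi_CV'^n$ and generates $Y^n$ from $\hat V^n$ letter by letter. The expected fraction of changed entries is $O(n^{-1/2})$. Since $\max_v\mathbb E[d(x,Y)\mid V=v]$ is square integrable under $x\sim Q_X$, the distortion converges to that of the one-symbol code.

Outside an event of exponentially small probability:

- $P(V^n\mid\mathbf Z)\le e^{-n(H(V|Z^m)-\epsilon)}$;
- the type class $\mathcal T_t$ has at most $e^{n(H(V)+\epsilon)}$ elements;
- $V^n$ lies within a fixed Hamming distance of $V'^n$, chosen so that a ball of that radius has at most $e^{n\epsilon}$ elements.

Given $(\mathbf Z,t)$, let $\nu$ be the subprobability law of $V'^n$ on the good event. Then $\max\nu\le e^{-n(H(V|Z^m)-2\epsilon)}$. For independent uniform permutations, Cauchy–Schwarz and a variance computation give

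$$\mathbb E\Big\|\frac1N\sum_{j=1}^N\pi_j\nu-\nu(\mathcal T_t)\,\mathrm{Unif}(\mathcal T_t)\Big\|_1\le\sqrt{\frac{|\mathcal T_t|\max\nu}{N}}\le e^{-n\epsilon}.$$

Averaging $\mathrm{Unif}(\mathcal T_t)$ over $t$ gives $P_V^n$. Hence, for some list, $P_{\hat V^n\mathbf Z}$ is exponentially close to $P_V^nP_{\mathbf Z}$ in total variation. This gives realism. Continuity of entropy on finite alphabets gives $I(Y^n;\mathbf Z)\le I(\hat V^n;\mathbf Z)\to0$. ∎

## Appendix B: Proof of Lemma 3

The input law will be an exponentially accurate approximate null vector of a matrix. It is analogous to the wave packet pseudomodes of [13].

For a signed or complex measure $u$ on $\mathcal A$ and a function $\psi(b,z)$, put

$$(L_\psi u)(z)=\sum_{a,b}u(a)W(b,z|a)\psi(b,z),\qquad u[\psi]=\sum_z(L_\psi u)(z).$$

By (A2), $L=L_1$ has a right inverse $L^+$. Let $\zeta=f-r\phi$ and $N=L^+L_\zeta$. Then $(Nu)[\psi]=u[\zeta\psi]$ whenever $\psi$ depends only on $z$. Also, (2) gives $u[\zeta]=(1-r)\,u[\phi]$.

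Put $p_t=e^{tN}p$ and $\mu(t)=p_t[1]$. Since $\xi-r\eta=-s(1-r)$ and $r\ne1$,

$$\mu'(0)=p[\zeta]=0,\qquad (Np)[\phi]=-s(1-r),\qquad\mu''(0)=(Np)[\zeta]=-s(1-r)^2<0.$$

Choose $t_0>0$ so that $p_t$ has positive entries and $\mu''<0$ on $[-t_0,t_0]$. Draw $t$ from this interval with density $\mu(t)^m/c_m$. Send i.i.d. inputs with law $p_t/\mu(t)$, and set $G_m=-s(1-r)\sqrt m\,t$.

*Part 1.* Laplace's method gives $c_m=\Theta(m^{-1/2})$ and $G_m\Rightarrow\mathcal N(0,s)$. The density of $t$ is $O(\sqrt m\,e^{-cmt^2})$. Given $t$, the means of $f$ and $\phi$ both equal $-s(1-r)t+O(t^2)$, and their covariance differs by $O(|t|)$ from its value under $p$. The conditional central limit theorem and these bounds prove part 1.

*Part 2.* The input law is

$$P_m=\frac1{c_m}\int_{-t_0}^{t_0}p_t^{\otimes m}\,dt.$$

Let $\mathbf N$ be the sum of the $m$ copies of $N$ acting on single coordinates. Since $\mathbf Np_t^{\otimes m}=\frac d{dt}p_t^{\otimes m}$, for large $m$,

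$$\|\mathbf NP_m\|_1\le\frac{\mu(t_0)^m+\mu(-t_0)^m}{c_m}\le e^{-cm}.\tag{10}$$

Moreover, $(L^{\otimes m}\mathbf NP_m)(z^m)=\mathbb E\big[\sum_i\zeta(B_i,Z_i)\,\mathbb 1\{Z^m=z^m\}\big]$. As $L^{\otimes m}$ is an $\ell_1$ contraction, part 2 follows.

*Part 3.* Operator norms below are $\ell_1$ norms. Put $\omega=w/\sqrt m$ and $E=\mathrm{Id}+L^+L_{e^{\mathrm i\omega\zeta}-1}$, so that $LE=L_{e^{\mathrm i\omega\zeta}}$. The matrices $E$ and $e^{\mathrm i\omega N}$ agree to first order in $\omega$. Hence

$$E=(\mathrm{Id}+\Delta_m/m)\,e^{\mathrm i\omega N}$$

for a convergent sequence $\Delta_m\to\Delta$. By (10),

$$\|e^{\mathrm i\omega\mathbf N}P_m-P_m\|_1\le|\omega|\,e^{|\omega|m\|N\|}\,\|\mathbf NP_m\|_1\le e^{O(\sqrt m)-cm}\to0.$$

The norm of $(\mathrm{Id}+\Delta_m/m)^{\otimes m}$ is bounded. Applied to $p_t^{\otimes m}$, this operator multiplies it by

$$\prod_{i=1}^m\Big(1+\frac{(\Delta_mp_t)(A_i)}{m\,p_t(A_i)}\Big).$$

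This product is uniformly bounded. Since $t\to0$ in probability, the law of large numbers shows that it converges in $L^1$ to $\chi=\exp((\Delta p)[1])$. Therefore $\|E^{\otimes m}P_m-\chi P_m\|_1\to0$. Applying $L^{\otimes m}$ proves part 3. ∎

## Appendix C: Proof of Lemma 5

Work in an eigenbasis of $H\in\mathcal V$ with distinct eigenvalues $h_1,\dots,h_q$, which are real.

*Step 1: submatrices.* Let $k\ge2$, and let $\Omega=\{\omega^1,\dots,\omega^k\}\subset\{1,\dots,q\}^k$ consist of words that pairwise differ in every coordinate. We claim that the principal submatrix $N_\Omega$ of any $N\in\mathcal V^{\otimes k}$ has real spectrum.

Fix a word $j\notin\Omega$. In each coordinate, $j$ agrees with at most one word of $\Omega$, and no word agrees with it everywhere. Hall's theorem gives a permutation $\sigma$ with $j_r\ne\omega^{\sigma(r)}_r$ for all $r$. The diagonal matrix

$$\bigotimes_{r=1}^k\big(H-h_{\omega_r^{\sigma(r)}}\mathrm{Id}\big)\in\mathcal V^{\otimes k}$$

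vanishes on $\Omega$ but not at $j$. A generic linear combination $\Delta$ of these matrices has zero diagonal entries exactly on $\Omega$. As $t\to\infty$, the real-rooted polynomial $t^{-(q^k-k)}\det(z\,\mathrm{Id}-N-t\Delta)$ tends to a nonzero multiple of $\det(z\,\mathrm{Id}-N_\Omega)$. Hurwitz's theorem proves the claim.

*Step 2: three consequences.* Let $\Omega$ consist of the cyclic shifts of a word of distinct indices $(i_1,\dots,i_k)$. For $M\in\mathcal V$, the submatrix of $M^{\otimes k}$ is a real circulant with real spectrum, so it is symmetric. With $i_{k+1}=i_1$, this gives Kolmogorov's cycle condition

$$\prod_rM_{i_ri_{r+1}}=\prod_rM_{i_{r+1}i_r}.\tag{11}$$

For $i\ne j$, subtract a combination of $\mathrm{Id}$ and $H$ from $M$ to obtain $\tilde M$ with $\tilde M_{ii}=\tilde M_{jj}=0$. For $M'\in\mathcal V$, the submatrix of $\tilde M\otimes M'-M'\otimes\tilde M$ on $\{(i,j),(j,i)\}$ is antisymmetric with real spectrum, so it is zero. Thus

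$$M_{ij}M'_{ji}=M_{ji}M'_{ij}.\tag{12}$$

For $i'\ne j'$, the submatrix of $\tilde M\otimes M$ on $\{(i,i'),(j,j')\}$ has zero diagonal and real spectrum. Thus

$$(M_{ij}M_{ji})(M_{i'j'}M_{j'i'})\ge0.\tag{13}$$

*Step 3: symmetrization.* Choose $M^*\in\mathcal V$ that is nonzero in every entry where some member of $\mathcal V$ is nonzero. Draw an arc $i\to j$ when $i\ne j$ and $M^*_{ij}\ne0$. Ordering the strongly connected components makes $\mathcal V$ block upper triangular.

Within a component, every arc lies on a cycle, so (11) shows that its reverse is also an arc. Define nonzero weights along a spanning tree by $w_iM^*_{ij}=w_jM^*_{ji}$. By (11), this relation holds on all arcs of the component. By (12), it holds for every $M\in\mathcal V$.

By (13), the products $M^*_{ij}M^*_{ji}$ on these arcs have a common sign. Suppose it is negative, and let $i$ maximize $h_i$ in the component. The largest eigenvalue of the corresponding block of $H+tM^*$ has second derivative

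$$2\sum_{j\ne i}\frac{M^*_{ij}M^*_{ji}}{h_i-h_j}<0$$

at $t=0$, where the sum is over the component. This contradicts Lax's theorem [14] that the largest eigenvalue is convex on any linear space of real matrices with real spectra.

The products are therefore positive, and the weights can be taken positive. Conjugation by $\operatorname{diag}(\sqrt{w_i})$ makes all diagonal blocks symmetric. ∎
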